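# Near-Optimal Estimators for the Common Refinement of Partitions Using Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Clusterings of a data set, like the columns of a table, are partitions of a single ground set. A basic measure of how much $r$ partitions disagree is the number $D$ of cells of their common refinement. Suppose that each partition of an $N$-element set is reduced separately to a sketch of $s$ bits, using shared randomness. For every fixed $r\ge2$, and for $s$ ranging from logarithmic to linear in $N$, we determine up to logarithmic factors the smallest worst-case ratio within which $D$ can be estimated with probability $2/3$. It is

$$R(N,s)=\min\left\{\left(\frac Ns\right)^{\frac{r-1}{2r-1}},\ \left(\frac{N^2}{s}\right)^{\frac{r-1}{4r}}\right\}.$$

For two partitions this is $(N/s)^{1/3}$ when $s\ge N^{2/5}$, and $N^{1/4}/s^{1/8}$ otherwise. Two simple kinds of coordinated samples give the upper bound, and the lower bound holds for arbitrary sketches. We also prove that uniform samples of size $N^\gamma$, for any fixed $0<\gamma<1$, are worse by a power of $N$, even if the sizes of all blocks are known.

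## Introduction

Given partitions $P_1,\dots,P_r$ of $[N]=\{1,\dots,N\}$, each summarized without looking at the others, and the number $D=|P_1\wedge\dots\wedge P_r|$ of cells of their common refinement:

- How well can $D$ be estimated from summaries of a given size?
- Is a uniform sample of the elements the right summary?
- Can a sketch of some other kind do much better than the best sample?

Martínez, Viola and Wang [11] showed that uniform samples, coordinated through a hash function, estimate many similarity measures between sets. They proposed extending this approach to partitions, and announced a positive result for the Rand index. We answer the three questions above for $D$, and hence for the similarity measures derived from it. Throughout, $r$ is fixed, accuracy means worst-case ratio error, and our bounds match up to logarithmic factors.

The classical result of Charikar, Chaudhuri, Motwani and Narasayya [4] says that inspecting $k$ elements determines a number of distinct values only within a ratio of order $\sqrt{N/k}$. That bound does not apply here, because a sketch may read its whole partition. Freitag and Neumann [6] exploited this in practice, by combining a uniform sample with distinct counts of the single columns. Zhang, Yang, Wang and Sui [17] give a lower bound for samples when the marginals are known.

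The closest work on sketches is that of Ganguly et al. [7] and of Amossen, Campagna and Pagh [2], who treat the number of distinct pairs in a join (see [15] for interactive protocols). For two partitions with at most $B$ blocks, the size-$k$ samples of [2] give a constant ratio once $D=\Omega(NB/k)$. Below that threshold, their guarantee leaves $D$ uncertain by a factor of up to $N/k$, which again means ratio $\sqrt{N/k}$. The lower bound of [7] concerns constant ratios and general relations. We are not aware of earlier matching bounds for the trade-off studied here, even for $r=2$.

## Applications

Separate sketches are useful when there are many partitions and we do not know in advance which ones will be compared. Each of our samples is computed once, and serves every query on $r$ partitions.

- The similarity $\sigma(P,Q)=|P|/|P\wedge Q|$ equals $1$ exactly when $P$ refines $Q$, so it is an analogue of the containment index of sets. It is used as the strength of a soft functional dependency [10]. Since $|P|$ takes $O(\log N)$ bits to store, estimating $\sigma$ within a given ratio is equivalent to estimating $D$. The same holds for symmetric versions such as $\sqrt{|P||Q|}/|P\wedge Q|$.
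- If the partitions are columns of a table, $D$ is the size of the result of a GROUP BY on those columns. Our lower bound applies to any statistics that are kept one column at a time.
- For $r=2$, $D$ is the number of distinct pairs in a one-to-one join. It is also the number of nonzero entries in a product of two incidence matrices. The lower bound therefore applies to both of these sketching problems.

## A Few Technicalities

A partition is given by a label for each element, and its *blocks* are the sets of elements with equal labels. For $S\subseteq[r]$, an *$S$-cell* is a nonempty intersection of one block from each $P_j$, $j\in S$. The only $\emptyset$-cell is $[N]$, and a *cell* is an $[r]$-cell.

A *scheme* draws a random seed independently of the input. It computes a sketch of each $P_j$ from $P_j$ and the seed, and an estimate $\hat D$ from the sketches and the seed. It has *ratio* $\alpha$ if, for every input,

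$$\Pr\{D/\alpha\le\hat D\le\alpha D\}\ge 2/3 .$$

The seed is free of charge, as with the ideal hash functions of [11]. Implicit constants depend only on $r$, and $\log$ is binary. All our arguments use a parameter $K$, and we always write $G=K^{r-1}$.

If $X$ has mean $\mu$ and is either hypergeometric or a sum of independent $[0,1]$-valued variables, then $\mathbb E\{e^X\}\le e^{2\mu}$ [9]. Hence

$$\Pr\{X\ge2\mu+t\}\le e^{-t}.\tag{1}$$

### Well-spread cells

Sampling blocks is unreliable when the cells are concentrated in few blocks. The first lemma avoids this by discarding some of the partitions.

**Lemma 1.** *Let $K>1$, $\Gamma\ge1$, $\Lambda=2\cdot3^r$ and $D>\Gamma K^r$. There are a nonempty $S\subseteq[r]$ and a set $W\subseteq[N]$ with $D/2^{r+1}\le|W|\le D$ such that:*

1. *$D/G\ge\sqrt\Gamma\,K^{|S|/2}$;*
2. *every $S$-cell contains at most $\Lambda G$ elements of $W$;*
3. *for $I\subseteq S$, every $I$-cell contains at most $\Lambda DK^{-|I|}$ elements of $W$.*

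*Proof.* Choose one representative from each cell. For a representative $x$, let $f_x(I)$ count the representatives in its $I$-cell. Thus $f_x(\emptyset)=D$ and $f_x([r])=1$. For disjoint $I,J$, an $(I\cup J)$-cell is determined by an $I$-cell and a $J$-cell, so

$$\sum_x\frac{f_x(I)f_x(J)}{f_x(I\cup J)}\le D^2 .$$

There are $3^r$ such pairs $I,J$. By Markov's inequality, at least $D/2$ representatives satisfy

$$f_x(I)f_x(J)\le\Lambda D\,f_x(I\cup J)\quad\text{for all disjoint }I,J.\tag{2}$$

For such an $x$, choose $U\subseteq[r]$ minimizing $f_x(U)K^{|U|}$. The minimum is at most $K^r<D$, so $U\ne\emptyset$ and $f_x(U)\le G$. For $I\subseteq U$, minimality gives $f_x(U)\le K^{-|I|}f_x(U\setminus I)$. Together with (2), this yields

$$f_x(I)\le\Lambda DK^{-|I|}.\tag{3}$$

Let $t$ be the least integer with $K^t\ge D/G$. Since $D/G$ exceeds both $\Gamma K$ and $K^{t-1}$, we have $t\ge2$ and $(D/G)^2\ge\Gamma K^t$.

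Choose $S(x)\subseteq U$ of size $\min(t,|U|)$. Then $f_x(S(x))\le\Lambda G$, either because $S(x)=U$ or by (3). Finally, let $S$ be the most frequent value of $S(x)$, and let $W$ consist of the $x$ with that value. ∎

### Tables

The hard inputs use the labels $0,1,\dots,K$, for an integer $K$. A *table* is a function $T:[K]^r\to\{0,1,2,\dots\}$. Its *load* at $(j,i)$ is $\sum_{e:\,e_j=i}T(e)$. We write $\mathbf 1_e$ for the table with a single $1$, at $e$.

Fix a *capacity* $a$ with $rKa\le N$, and call $T$ *admissible* if all its loads are at most $a$. The *instance* of an admissible table has the following $N$ label vectors, in uniformly random order:

- $T(e)$ copies of each $e\in[K]^r$;
- for each $(j,i)$, as many *padding* vectors as bring its load up to $a$, each with $i$ in coordinate $j$ and $0$ elsewhere;
- zero vectors for all remaining elements.

The block sizes do not depend on $T$. Given an estimator and a threshold $\theta$, let $F(T)=\Pr\{\hat D>\theta\}$ on the instance of $T$. Put $F(T)=0$ if $T$ is not admissible.

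**Lemma 2.** *Let $T_1,T_0$ be random tables. Suppose that, with probability at least $0.9$, $T_1$ is admissible and has at least $K^r/5$ nonzero entries. Suppose that $T_0$ has at most $2K$ nonzero entries in expectation. If $|\mathbb E\{F(T_1)-F(T_0)\}|\le0.1$ for every threshold, then the estimator has ratio $\Omega(\sqrt G)$.*

*Proof.* With probability at least $0.9$, $T_0$ has at most $20K$ nonzero entries. Its instance, if it has one, then has at most $(r+21)K$ cells. Suppose that the ratio $\alpha$ satisfies $\alpha^2(r+21)K<K^r/5$, and take $\theta=\alpha(r+21)K$. Then $\mathbb E\{F(T_1)\}\ge0.6$ and $\mathbb E\{F(T_0)\}\le1/3+0.1$, a contradiction. ∎

### What one sketch knows about two positions

Let $M=KL$, with $L$ even. A *balanced colouring* $\chi:[M]\to[K]$ uses each colour $L$ times. Let $\chi$ be a uniform balanced colouring, and let $\xi\in\{-1,+1\}^M$ be uniform and independent of it. Let $m=m(\chi,\xi)$ take at most $2^s$ values, where $s\ge1$.

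For $u\ne v$, write $\mathcal L^{xy}$ for the law of $m$ given $\chi(u)=\chi(v)$, $\xi_u=x$ and $\xi_v=y$. Define

$$\delta_1(u,v)=\|\mathcal L^{+-}-\mathcal L^{--}\|_1,\qquad \delta_2(u,v)=\|\mathcal L^{++}-\mathcal L^{+-}-\mathcal L^{-+}+\mathcal L^{--}\|_1 .$$

**Lemma 3.** *There are a function $w:[M]\to[0,1]$ with average $O(s/M)$, and a symmetric function $\eta\ge0$ on distinct pairs with average $O(s\log M/(ML))$, such that*

$$\delta_1(u,v)^2=O\big(w(u)+\eta(u,v)\big),\qquad \delta_2(u,v)^2=O\big(w(u)w(v)+\eta(u,v)\big).$$

*Proof.* We first weaken correlations by revealing a random number of coordinates, an idea from [12, 13].

Choose $t$ uniformly in $\{0,\dots,L/2-1\}$. Let $Z$ contain $t$ uniformly chosen positions of each colour. Let $(u,v)$ be a uniform ordered pair of distinct positions outside $Z$ with equal colours. These choices are independent of $\xi$. By symmetry, $(u,v)$ is uniform among all distinct pairs, and given $(u,v)$ the colouring is uniform subject to $\chi(u)=\chi(v)$. Put

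$$V=(\chi,Z,\xi_Z,m),\qquad b_y=\mathbb E\{\xi_y\mid V\}\ \ (y\notin Z),\qquad \kappa=\operatorname{Cov}(\xi_u,\xi_v\mid V,u,v).$$

For fixed $t\le L/2$, with $u$ uniform outside $Z$, let $g(t)$ be the mutual information $\mathrm I(\xi_u;m\mid\chi,Z,\xi_Z,u)$. The signs are independent, so their individual informations about $m$ add up to at most $s$. Therefore $0\le g(t)\le2s/M$.

For $t<L/2$, form $Z'$ by adding to $Z$ the position $v$ and one new uniform position of each other colour. Then $(\chi,Z',u)$ has the distribution that defines $g(t+1)$. By the chain rule and the independence of the signs,

$$g(t+1)-g(t)=\mathrm I(\xi_u;\xi_{Z'\setminus Z}\mid V,u,v,Z')\ge \mathrm I(\xi_u;\xi_v\mid V,u,v),$$

where $t$ is fixed. The left side telescopes when averaged over $t$. Pinsker's inequality now gives

$$\mathbb E\{b_u^2\}\le\frac{4s}M,\qquad \mathbb E\{\kappa^2\}\le\frac{8s}{ML}.\tag{4}$$

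Fix $(u,v)$. By Bayes' rule,

$$\delta_1=2\,\mathbb E\big|\mathbb E\{\xi_u-\xi_u\xi_v\mid m\}\big|,\qquad \delta_2=4\,\mathbb E\big|\mathbb E\{\xi_u\xi_v\mid m\}\big| .$$

Conditioning on $V$ instead of $m$ can only increase these expressions, and $\mathbb E\{\xi_u\xi_v\mid V\}=b_ub_v+\kappa$. Put $Q(u,v)=\mathbb E\{b_u^2\mid u,v\}$ and $\eta_0(u,v)=\mathbb E\{\kappa^2\mid u,v\}$. By Cauchy–Schwarz,

$$\delta_1^2\le32\big(Q(u,v)+\eta_0\big),\qquad\delta_2^2\le32\big(Q(u,v)Q(v,u)+\eta_0\big).\tag{5}$$

It remains to remove the dependence of $Q(u,v)$ on $v$. Let $w(u)=\mathbb E\{b_u^2\mid u\}$. Fix $u$, and define

$$A=\{v:Q(u,v)>4w(u)\},\qquad \pi=\frac{|A|}{M-1},\qquad \eta_1(u,v)=Q(u,v)\,\mathbf 1[v\in A].$$

Let $H$ be the set of positions outside $Z\cup\{u\}$ with the colour of $u$. Given $(V,u)$, the position $v$ is uniform in $H$. Given only $(t,u)$, the set $H$ is a uniform subset of $[M]\setminus\{u\}$ of size $L-t-1\ge L/2$. By (1), except with probability $M^{-2}$,

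$$|H\cap A|/|H|\le2\pi+4\ln M/L .$$

Consequently,

$$\beta:=\mathbb E\{\eta_1\mid u\}=\mathbb E\Big\{b_u^2\,\frac{|H\cap A|}{|H|}\ \Big|\ u\Big\}\le w(u)\Big(2\pi+\frac{4\ln M}L\Big)+\frac1{M^2}.$$

The definition of $A$ gives $\beta\ge4\pi w(u)$. Hence $\beta\le8w(u)\ln M/L+2M^{-2}$.

Set $\eta(u,v)=\eta_0(u,v)+\eta_1(u,v)+\eta_1(v,u)$. By (4), $w$ and $\eta$ have the required averages. Since $Q\le1$, we have $Q(u,v)\le4w(u)+\eta$ and $Q(u,v)Q(v,u)\le16w(u)w(v)+\eta$. Substituting in (5) finishes the proof. ∎

### Second differences

The next lemma is the core of the lower bound. It says that, on average, $F$ is almost linear in a random entry of the table.

**Lemma 4.** *Let $n\ge1$ be an integer with $(2r+1)nK^r\le N$, and take capacity $a=2nG$. Let $h$ be a positive integer such that $2h$ divides $G$, and put $L=nG/h$ and $M=KL$. Suppose that the sketches have $s\ge1$ bits and that all loads of $T$ are at most $nG$. Then, for uniform $e\in[K]^r$,*

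$$\big|\mathbb E\{F(T+2h\mathbf 1_e)-2F(T+h\mathbf 1_e)+F(T)\}\big|=O(\varepsilon),\qquad \varepsilon=\frac{s^2}{M^2}+\frac{s\log N}{ML}.$$

*Proof.* **A common layout.** Lay out $T$ and pad its loads up to $nG$. This takes at most $rnK^r$ elements. Add $M$ *buckets*, each made of $r+1$ groups of $h$ elements, numbered $0,\dots,r$. These take $(r+1)nK^r$ elements. Give the remaining elements the zero vector, and permute all $N$ elements uniformly.

Partition $j$ has a balanced colouring $\chi_j$ of the buckets, and it is either *on* or *off* in each bucket. In bucket $y$, it gives the label $\chi_j(y)$ to group $0$ if it is on, and to group $j$ if it is off. It gives the label $0$ to the other groups. Thus every nonzero label is used $2nG$ times in all.

If at most one partition is on in $y$, that bucket contains only padding and zero vectors. If all are on, it contains $h$ copies of $(\chi_1(y),\dots,\chi_r(y))$ and otherwise zero vectors.

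Choose distinct buckets $u,v$ uniformly. Choose the colourings independently and uniformly, subject to $\chi_j(u)=\chi_j(v)$. The vector $e=(\chi_j(u))_j$ is then uniform. As in [3], give every bucket $y$ an independent uniform *owner* $o(y)\in[r]$. Draw independent uniform signs $\xi_j(y)$, and for $y\notin\{u,v\}$ use the rule

$$j\text{ is on in }y\iff o(y)=j\text{ and }\xi_j(y)=+1.\tag{6}$$

For $I,J\subseteq[r]$, let $\Phi(I,J)$ be the probability that $\hat D>\theta$ when exactly the partitions of $I$ are on in $u$, and exactly those of $J$ are on in $v$. Suppose that each of $I,J$ either equals $[r]$ or has at most one member. Then

$$\Phi(I,J)=\mathbb E\{F(T+\ell h\mathbf 1_e)\},\tag{7}$$

where $\ell\in\{0,1,2\}$ counts how many of $I,J$ equal $[r]$.

**Expansion.** Define

$$\Delta(I,J)=\sum_{I'\subseteq I,\ J'\subseteq J}(-1)^{|I\setminus I'|+|J\setminus J'|}\,\Phi(I',J').$$

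For a function $\phi$ of one set, the analogous differences, summed over $|I|\ge2$, give

$$\phi([r])-\sum_j\phi(\{j\})+(r-1)\phi(\emptyset).$$

Apply this in both variables and use (7). The expectation in the lemma equals $\sum_{|I|,|J|\ge2}\Delta(I,J)$, so it suffices to bound each of these terms.

Condition on the seed, the permutation, the owners, and $(u,v)$. The $r$ sketches are now independent. The alternating sum of their joint laws that defines $\Delta(I,J)$ is therefore a product of $r$ signed measures. Their $\ell_1$ norms are at most $4$, and are as follows:

- for $j\in I\cap J$, the norm $d_j^{uv}$ of a second difference in the states at $u$ and $v$;
- for $j\in I\setminus J$, the norm $d_j^u$ of a first difference at $u$, with $j$ off in $v$;
- for $j\in J\setminus I$, the corresponding norm $d_j^v$;
- for every other $j$, the norm $1$.

Thus $|\Delta(I,J)|$ is at most the expected product of these norms. Note that none of them depends on $o(u)$ or $o(v)$.

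**Bounding the norms.** Consider the sketch of $P_j$ as a function of $(\chi_j,\xi_j)$ when rule (6) is used in *all* buckets. This function depends on the seed, the permutation and the owners, but not on $(u,v)$. Apply Lemma 3 to it, obtaining $\delta_{1,j},\delta_{2,j},w_j,\eta_j$.

If $o(u)=o(v)=j$, then $d_j^{uv}=\delta_{2,j}(u,v)$. If $o(u)=j$ and $o(v)=j'$, then $d_j^u=\delta_{1,j}(u,v)$ and $d_{j'}^v=\delta_{1,j'}(v,u)$. Each of these events has probability $r^{-2}$ and is independent of the norms $d$. Using $\delta_1\le2$ and $w\le1$, we get

$$\mathbb E\{(d_j^{uv})^2\}=O\big(\mathbb E\{w_j(u)w_j(v)+\eta_j\}\big)=O(\varepsilon),$$

$$\mathbb E\{(d_j^ud_{j'}^v)^2\}=O\big(\mathbb E\{w_j(u)w_{j'}(v)+\eta_j+\eta_{j'}\}\big)=O(\varepsilon).$$

The last step in each line holds because $(u,v)$ is a uniform distinct pair, independent of the functions $w$ and $\eta$.

Since $|I|,|J|\ge2$, the product of norms contains two factors with disjoint indices, each of the form $d_j^{uv}$ or $d_j^ud_{j'}^v$. Apply Cauchy–Schwarz to these two, and bound each remaining norm by $4$. This gives $|\Delta(I,J)|=O(\varepsilon)$. ∎

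## Results

We use two kinds of samples, with $p=1/G$ in both. Each defines a statistic $Y_S$ for every nonempty $S\subseteq[r]$.

**Block samples.** Mark every element independently with probability $p$, using the same marks for all partitions. Every partition keeps each of its blocks with probability $q=K^{-1/2}$, all these choices being independent. It stores the marked elements of its kept blocks, with their labels. Let $Y_S$ be $q^{-|S|}$ times the number of $S$-cells that contain an element stored by all the partitions in $S$.

**Pilot samples.** Call a block *small* if it has at most $N/K$ elements. Run $\lceil N/K^r\rceil$ independent trials, shared by all partitions. A trial picks a uniform *pilot* element and marks every other element independently with probability $p$. Each partition records whether the block of the pilot is small, and if so stores the marked elements of that block.

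If the pilot's blocks are small for all $j\in S$, the trial scores $Np/(1+\nu)$ for $S$, where $\nu$ counts the elements stored in that trial by all the partitions in $S$. Otherwise it scores $0$. Let $Y_S$ be the average score.

With either kind of sample, each partition also stores its number of blocks. The estimator is

$$\hat D=\sqrt G\cdot\max\Big\{B,\ \max_S Y_S\Big\},\qquad B=\max_j|P_j|.$$

The ingredients of these samples are known. Sampling by label appears in [8, 2], two-level sampling in [5], and estimating a sum from the class of a random element in [1]. What matters here is the choice of rates and the maximum over $S$.

**Theorem 1.** *Fix $r\ge2$ and let $1\le k\le N$. With $O(k)$ words of $O(\log N)$ bits per partition, block samples achieve ratio $O\big((N/k)^{(r-1)/(2r-1)}\big)$, and pilot samples achieve ratio $O\big((N^2/k)^{(r-1)/(4r)}\big)$.*

**Theorem 2.** *Fix $r\ge2$ and let $1\le\log N\le s\le N$. Every scheme with sketches of $s$ bits has ratio*

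$$\Omega\left(\min\left\{\Big(\frac Ns\Big)^{\frac{r-1}{2r-1}},\ \Big(\frac{N^2}{s\log N}\Big)^{\frac{r-1}{4r}}\right\}\right).$$

Thus, for a suitable constant $C$ and $C\log N\le s\le N$, the optimal ratio lies between $\Omega\big(R(N,s)/\log^{1/4}N\big)$ and $O\big(R(N,s)\log^{1/2}N\big)$. The two terms of $R$ meet at $s=N^{2/(2r+1)}$.

**Theorem 3.** *Fix $r\ge2$, and let $N\ge2$ and $1\le k\le N$. Suppose that an estimator is given only the label vectors of a uniform sample of $k$ elements, and the size of every block of every partition. Then its ratio is*

$$\Omega\Big(\min\big\{(N/k)^{1/2},\ N^{\frac{r-1}{2r}}\big\}\big/\log^{3/2}N\Big).$$

The table compares these bounds for two partitions, ignoring logarithmic factors.

| Sample size | $N^{1/5}$ | $N^{2/5}$ | $N^{1/2}$ | $N^{3/4}$ |
|---|---|---|---|---|
| Uniform samples (lower bound) | $N^{1/4}$ | $N^{1/4}$ | $N^{1/4}$ | $N^{1/8}$ |
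| Optimal ratio | $N^{9/40}$ | $N^{1/5}$ | $N^{1/6}$ | $N^{1/12}$ |

### Proof of Theorem 1

Let $\Gamma$ be a large constant. For each kind of sample we prove two facts:

- **(a)** $\mathbb E\{Y_S\}\le D$ for every $S$.
- **(b)** If $D>\Gamma K^r$, there is an $S$ with $Y_S=\Omega(D/G)$ with probability at least $0.95$.

These suffice. By (a), $B\le D$ and Markov's inequality, $\hat D=O(\sqrt G\,D)$ with probability at least $0.95$. If $D\le\Gamma K^r$, then $B\ge D^{1/r}\ge D/(\Gamma G)$. Together with (b), this gives $\hat D=\Omega(D/\sqrt G)$ with probability at least $0.95$, for every $D$. So the ratio is $O(\sqrt G)$.

It is also enough to bound the expected sizes. Giving up when a sample exceeds $20r$ times that bound adds at most $0.05$ to the failure probability.

*Block samples.* Take $K=(N/k)^{2/(2r-1)}$, so that the expected size is $pqN=k$. We may assume that $K$ exceeds a large constant, since otherwise $N=O(k)$ and we can store everything. An $S$-cell is counted only if its $|S|$ blocks are all kept, and there are at most $D$ such cells. This proves (a).

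For (b), take $S$ and $W$ from Lemma 1, and put $\mu=pDq^{|S|}\ge\sqrt\Gamma$. For an $S$-cell $z$, let $n_z=|z\cap W|$ and $\pi_z=1-(1-p)^{n_z}$. Since $pn_z\le\Lambda$,

$$\frac{pn_z}{2\Lambda}\le\pi_z\le pn_z .$$

Let $X$ count the $S$-cells whose blocks are all kept and which contain a marked element of $W$. Then $Y_S\ge q^{-|S|}X$, and

$$\frac{\mu}{2^{r+2}\Lambda}\le\mathbb E\{X\}\le\mu .$$

Suppose that distinct $S$-cells $z,z'$ share their blocks exactly for $j\in I$. Both are counted with probability $\pi_z\pi_{z'}q^{2|S|-|I|}$, and the two events are independent if $I=\emptyset$. By Lemma 1, the sum of $n_zn_{z'}$ over these pairs is at most $\Lambda D^2K^{-|I|}$. Hence

$$\mathbb V\{X\}\le\mu+\Lambda\mu^2\sum_{\emptyset\ne I\subseteq S}(qK)^{-|I|}\le\mu^2\big(\Gamma^{-1/2}+2^r\Lambda K^{-1/2}\big).$$

For large $\Gamma$ and $K$, Chebyshev's inequality gives (b).

*Pilot samples.* Take $K=(N/\sqrt k)^{1/r}$. There are $\lceil\sqrt k\rceil$ trials, and each stores at most $pN/K=\sqrt k$ elements in expectation. So the expected size is $O(k)$.

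Call an $S$-cell small if its $|S|$ blocks are all small. If $\nu$ is binomial with parameters $c-1$ and $p$, then $\mathbb E\{1/(1+\nu)\}=(1-(1-p)^c)/(cp)$. Therefore

$$\mathbb E\{Y_S\}=\sum_{z\text{ small }S\text{-cell}}\big(1-(1-p)^{|z|}\big)\le D,$$

which proves (a).

Define the *type* of a cell as the set of $j$ for which its block is small. Each partition has at most $K$ blocks that are not small, so at most $K^r\le D/2$ cells have empty type. Hence at least $D/2^{r+1}$ cells share some nonempty type $S$.

Each of them lies in a small $S$-cell, and a small $S$-cell $z$ contains at most $\min(|z|,G)$ of them. Since $1-(1-p)^{|z|}\ge p\min(|z|,G)/2$, we obtain

$$\mathbb E\{Y_S\}\ge\frac{pD}{2^{r+2}}\ge\frac{\Gamma K}{2^{r+2}}.$$

Every score is at most $Np=K\sqrt k$, so $\mathbb V\{Y_S\}\le K\,\mathbb E\{Y_S\}$. Chebyshev's inequality gives (b). ∎

### Proof of Theorem 2

Let $c>0$ be a small constant, and let $K$ be the largest power of two not exceeding

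$$c\cdot\min\Big\{(N/s)^{2/(2r-1)},\ \big(N^2/(s\log N)\big)^{1/(2r)}\Big\}.$$

We must show that the ratio is $\Omega(\sqrt G)$. Since every ratio is at least $1$, we may assume that $K$ exceeds a large constant.

Put $n=\lfloor N/((2r+1)K^r)\rfloor$ and take capacity $a=2nG$. By choosing $c$ small, we ensure that

$$n\sqrt K\ge C's,\qquad n\ge C'\sqrt{s\log N}\ge C'\log N\tag{8}$$

for a constant $C'$ as large as we wish.

Place $K^r$ tokens of weight $1$ at independent uniform points of $[K]^r$. At every moment, the total weight at each point defines a table. Play rounds $h=1,2,4,\dots,G/2$. In round $h$, the tokens take turns tossing a fair coin, which either doubles the token's weight or sets it to zero. At the start of that round, a token has weight $h$ with probability $1/h$, and weight $0$ otherwise.

Let $T_1$ be the initial table and $T_0$ the final one. The number of nonzero entries of $T_1$ has mean at least $K^r/2$ and variance at most $K^r$. The expected number of tokens that survive in $T_0$ is $K^r/G=K$.

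At all times the tokens are independent, with weights of mean $1$ and at most $G$. Every load therefore has mean $G$. By (1), the probability that some load exceeds $nG$ at a given time is at most $rKe^{2-n}$. So $T_1$ and $T_0$ satisfy the first two hypotheses of Lemma 2.

Consider the turn of one token in round $h$. Let $e$ be its position, and let $T$ be the table of all the other tokens. The position, the token's weight and $T$ are independent. This turn changes the expectation of $F$ by exactly

$$\frac1{2h}\,\mathbb E\{F(T+2h\mathbf 1_e)-2F(T+h\mathbf 1_e)+F(T)\}.$$

When the loads of $T$ are at most $nG$, apply Lemma 4, with $M=nK^r/h$ and $L=nG/h$. Otherwise bound the second difference by $2$. Summing over tokens and rounds,

$$\begin{aligned}|\mathbb E\{F(T_1)-F(T_0)\}|&=O\left(\sum_h\frac{K^r}h\Big(\frac{s^2h^2}{n^2K^{2r}}+\frac{sh^2\log N}{n^2K^rG}+Ke^{-n}\Big)\right)\\&=O\left(\frac{s^2}{n^2K}+\frac{s\log N}{n^2}+K^{r+1}e^{-n}\right).\end{aligned}$$

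By (8) and $K^{r+1}\le N^2$, this is at most $0.1$ when $C'$ is large. Lemma 2 completes the proof. ∎

The first two terms in the last bound correspond to block samples and to pilot samples, respectively.

### Proof of Theorem 3

We use moment matching, as in [14, 16]. Put $d=\lceil\log N\rceil+5$. Let $K$ be the largest integer with

$$4rd^3K^r\le N\qquad\text{and}\qquad 2rkd^2K^{r-1}\le N .$$

It suffices to prove that the ratio is $\Omega(\sqrt G)$, and we may again assume that $K$ is large. Put $A=Gd^2$ and take capacity $a=4dA$.

Consider the $d+2$ nodes $0,1,G,4G,\dots,d^2G$, with the weights

$$\lambda_x=\frac{\prod_{i=1}^d(-Gi^2)}{\prod_{x'\ne x}(x-x')}.$$

These are proportional to the coefficients of a divided difference. Hence $\sum_x\lambda_xf(x)=0$ for every polynomial $f$ of degree at most $d$. Direct calculation gives

$$\lambda_1=\prod_{i=1}^d\Big(1-\frac1{Gi^2}\Big)^{-1}\in[1,2],\qquad|\lambda_{Gi^2}|=\frac{2\,(d!)^2}{(d-i)!\,(d+i)!\,(Gi^2-1)}\le\frac3{Gi^2}.$$

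Define probability distributions $\mu_+$ and $\mu_-$ by $\mu_\pm(x)=\max(\pm\lambda_x,0)/4$ at the nonzero nodes, with the remaining mass at $0$. Their difference is $\lambda/4$, so their first $d$ moments agree. Both are supported on $[0,A]$ and have mean at most $d$. Moreover, $\mu_+(1)\ge1/4$, while $\mu_-$ has mass at most $2/G$ outside $0$.

Let $T_1$ and $T_0$ have independent entries with laws $\mu_+$ and $\mu_-$, respectively. We pass from one to the other by changing the law of one entry at a time. At every stage, each load has mean at most $Gd\le A$. By (1), all loads are at most $3dA$, except with probability $rKe^{2-3d}$. So the first two hypotheses of Lemma 2 hold.

Consider the change at an entry $e$. Condition on the table $T$ of the other entries, and suppose that its loads are at most $3dA$. In its instance, form $A$ disjoint *slots*, each containing one padding element for each $(j,e_j)$, $j\in[r]$. To *merge* a slot is to replace its $r$ vectors by $e$ and $r-1$ zero vectors. Merging $x$ uniformly chosen slots produces the instance of $T+x\mathbf 1_e$.

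The probability of any pattern of merges on at most $d$ specified slots is a polynomial in $x$ of degree at most $d$. So if the sample meets at most $d$ slots, what it shows has the same law under $\mu_+$ and $\mu_-$. It meets more slots with probability at most $(rAk/N)^{d+1}\le2^{-d}$. The block sizes are the same in all instances. Summing over the entries,

$$|\mathbb E\{F(T_1)-F(T_0)\}|\le K^r\big(2^{-d}+rKe^{2-3d}\big)\le0.1,$$

and Lemma 2 applies. ∎

## Conclusions

For any fixed number of partitions, samples estimate the size of the common refinement as well as arbitrary sketches do, in the worst case and up to logarithmic factors. The samples must, however, be chosen with regard to the blocks. Block samples are near-optimal above size $N^{2/(2r+1)}$ and pilot samples below it. Uniform samples lose a power of $N$ at every size $N^\gamma$ with $0<\gamma<1$. As $r$ grows, the exponent $(r-1)/(2r-1)$ rises from $1/3$ towards the classical $1/2$ of [4], so reading each partition in full helps less and less.

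Two questions remain open. One is to close the logarithmic gap between our bounds. The other is to find the right dependence on $r$ when it grows with $N$, since our constants are exponential in $r$. Lemma 4 holds for any test computed from the sketches, so it may also be useful for other functions of the contingency table.
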